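# Minimax Rates for Offline Two-Player Zero-Sum Markov Games with KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning of the KL-regularized Nash equilibrium of a zero-sum Markov game. The game has horizon $H$ and inverse temperature $\eta$. The learner has $n$ trajectories with unilateral concentrability $C_{\rm uni}$ and a Bellman-complete class of $N$ value functions. We introduce Pessimistic Envelope Regularized Equilibrium (PERE), which attains a $1/n$ duality gap for every $\eta$ and every reference policy. For $\eta\ge1$ its gap is $\widetilde{\mathcal O}(\eta^2H^6C_{\rm uni}\log N/n)$, and we prove a lower bound that matches this in all five parameters up to logarithmic factors. We also show that the pessimism-free algorithm ROSE of Chen et al. (2026) attains the minimax rate $\eta H^4C_{\rm uni}\log N/n$ when $\eta\le H^{-2}$, but can need $e^{\Omega(\eta H)}$ trajectories in general.

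## 1 Introduction

**Table 1:** Fast rates for offline KL-regularized zero-sum games, in units of $C_{\rm uni}\log N/n$ and up to logarithmic factors. Here $\alpha$ is the smallest positive reference probability, and $\kappa\le1+\min\{\eta^{-1}\log(1/\alpha),H\}$. The lower bounds take $\log N\ge H\log H$.

| Result | Multi-step | Condition | Duality gap |
|---|---|---|---|
| Zhang et al. (2026) | ✗ | none | $\eta+\eta^3$ |
| ROSE (Chen et al., 2026) | ✓ | $4H^2(\eta+\log\frac1\alpha)\le1$ | $\eta H^5+\eta^3H^9$ |
| **PERE (Theorem 5.1)** | ✓ | **none** | $\eta H^5+\kappa\eta^2H^6$ |
| **Lower bound (Theorem 5.7)** | ✓ | $\eta\ge1$ | $\eta^2H^6$ |
| **ROSE and lower bound (Theorems 5.6, 5.7)** | ✓ | $\eta\le H^{-2}$ | $\eta H^4$ |

Offline learning in a zero-sum Markov game asks for a policy that no opponent can exploit, using only logged play. The usual coverage requirement is that the logs describe what happens when one player leaves the equilibrium (Cui and Du, 2022). In applications such as language model alignment, each player also pays a KL penalty, with weight $1/\eta$, for leaving a reference policy (Munos et al., 2024). The curvature of this penalty makes rates of order $1/n$ possible.

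Chen et al. (2026) gave the first such rate for multi-step games. Their algorithm ROSE alternates least-squares regression with equilibrium computation and uses no pessimism. Their main theorem bounds its duality gap by
$$
\widetilde{\mathcal O}\Big(\frac{(\eta H^5+\eta^3H^9)\,C_{\rm uni}\log N}{n}\Big)
\qquad\text{provided}\qquad
\eta\le\frac1{4H^2(1+\eta^{-1}\log(1/\alpha))}.
$$
The proviso is equivalent to $4H^2(\eta+\log(1/\alpha))\le1$. It forces $\eta\le1/(4H^2)$. It also forces $\alpha\ge e^{-1/4}>1/2$, so as stated it admits only deterministic references, for which there is nothing to learn. To our knowledge, no fast rate is known outside this regime, and neither is the optimal dependence on $\eta$ and $H$.

We work under the same completeness and coverage assumptions and make three contributions.

1. **A fast rate with no side condition.** PERE has gap $\mathcal O((\eta H^5+\kappa\eta^2H^6)C_{\rm uni}\log(HN)/n)$ for all $\eta$ and all references. The prefactor is always $\mathcal O(\eta H^5+\eta^3H^9)$. For $\eta\ge1$ it is smaller by a factor of order $\eta H^3/\kappa$.

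2. **Matching lower bounds.** For $\eta\ge1$, no learner improves on $\eta^2H^6$ by more than logarithmic factors. The quadratic dependence on $\eta$ contrasts with the linear dependence known for regularized bandits and tabular MDPs. For $\eta\le H^{-2}$, the optimal prefactor is $\eta H^4$ up to constants.

3. **The limits of pessimism-free learning.** ROSE is minimax optimal for $\eta\le H^{-2}$, with any reference. For large $\eta H$, it has gap $\Omega(H)$ with exponentially many samples, on an instance with $N=2$ and $C_{\rm uni}\le3$. Removing the side condition therefore requires a different algorithm.

## 2 Related Work

**Offline reinforcement learning.** Pessimism is the standard response to partial coverage. Our confidence sets are the squared-loss sets of Jin et al. (2021) and Xie et al. (2021). Liu, Snyder and Wei (2026) show that completeness and single-policy coverage do not suffice in unregularized MDPs, and they obtain an $n^{-1/2}$ rate with regularization. In their hard instance, a wrong choice between two nearly tied actions leads to a state where the learner cannot act well. Our lower bound borrows that idea. We add a way for the opponent to force $\Theta(H)$ such choices, and a complete class in which $\Theta(H)$ undetectable errors add up.

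**Markov games.** Cui and Du (2022), Zhong et al. (2022) and Zhang et al. (2023) prove $n^{-1/2}$ rates for unregularized games under unilateral coverage. Like the first two, we build a separate pessimistic game for each player. Nayak et al. (2025) prove logarithmic regret for KL-regularized games in the online setting.

**KL-regularized objectives.** For one-step games, Ye et al. (2024) prove an $n^{-1/2}$ rate, and Zhang et al. (2026) prove a rate of $(\eta+\eta^3)/n$ through equilibrium stability. Zhao et al. (2026) combine one-sided errors with KL curvature in bandits, and our Lemma 5.4 is a two-player version of that idea. For tabular MDPs, Hao et al. (2026) and Liu (2026) prove fast rates that are linear in $\eta$. Liu (2026) also shows that the plug-in estimator can fail under single-policy coverage, and he treats a fitted policy as optimal for a perturbed reward on path space. We use that viewpoint for Theorem 5.6(a). The failure in Theorem 5.6(b) occurs even though every unilateral deviation is covered.

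## 3 Preliminaries

### 3.1 Two-Player Zero-Sum Markov Games

The game has $H$ steps, a countable set of states at each step, finite action sets, an initial law $\rho$, transitions $P_h$, and mean rewards $r_h\in[0,1]$. Player 1 maximizes and Player 2 minimizes. We write $a=(a_1,a_2)$. Let $\Pi_i$ be the set of Markov policies of Player $i$ that stay in the support of the reference $\pi_i^{\rm ref}$. Maxima over actions are taken over that support. The law of the state-action trajectory under $\pi=(\pi_1,\pi_2)$ is $\mathbb P^\pi$.

We use the squared Hellinger distance $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is at most the KL divergence in either order, and it is subadditive over product measures. For every event $E$, it is at least $(\sqrt{P(E)}-\sqrt{P'(E)})^2$.

### 3.2 KL-Regularized Value Functions

Write $\mathrm{KL}_{t,i}(s)=\mathrm{KL}(\pi_{t,i}(\cdot|s)\,\|\,\pi^{\rm ref}_{t,i}(\cdot|s))$ and define
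$$
V_h^\pi(s)=\mathbb E^\pi\Big[\sum_{t=h}^H \big(r_t(s_t,a_t)-\eta^{-1}\mathrm{KL}_{t,1}(s_t)+\eta^{-1}\mathrm{KL}_{t,2}(s_t)\big)\,\Big|\,s_h=s\Big].
$$
With $J(\pi)=\mathbb E_{\rho}V_1^\pi(s_1)$, the duality gap is
$$
\mathrm{Gap}(\hat\pi)=\max_{\pi_1}J(\pi_1,\hat\pi_2)-\min_{\pi_2}J(\hat\pi_1,\pi_2).
$$

### 3.3 Regularized Nash Equilibrium

At a fixed step and state, a payoff matrix $G$ defines the stage game
$$
\phi_G(p,q)=p^\top Gq-\eta^{-1}\mathrm{KL}(p\|p^{\rm ref})+\eta^{-1}\mathrm{KL}(q\|q^{\rm ref}).
$$
It has a value $\mathrm{val}(G)$ and a unique saddle point, which satisfies $p_G\propto p^{\rm ref}e^{\eta Gq_G}$ and $q_G\propto q^{\rm ref}e^{-\eta G^\top p_G}$. These Gibbs forms give
$$
\phi_G(p,q_G)=\mathrm{val}(G)-\eta^{-1}\mathrm{KL}(p\|p_G),\qquad
\phi_G(p_G,q)=\mathrm{val}(G)+\eta^{-1}\mathrm{KL}(q\|q_G). \tag{1}
$$
Evaluating two games at $(p_{G'},q_G)$, as in Chen et al. (2026), yields
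$$
\mathrm{val}(G')-\mathrm{val}(G)\le p_{G'}^\top(G'-G)\,q_G. \tag{2}
$$
So $\mathrm{val}$ is monotone and $1$-Lipschitz in the sup norm, and $\min G\le\mathrm{val}(G)\le\max G$.

Let $V_f(s)=\mathrm{val}(f(s,\cdot))$ and $\mathcal T_hV=r_h+P_hV$. Put $Q^*_{H+1}=0$, $V_h^*=V_{Q_h^*}$ and $Q_h^*=\mathcal T_hV^*_{h+1}$. The equilibrium $\pi^*$ plays the saddle point of $Q_h^*(s,\cdot)$, and $J^*=J(\pi^*)$. The Bellman equation gives, for every $\pi$,
$$
(V_h^\pi-V_h^*)(s)=\phi_{Q_h^*(s,\cdot)}(\pi_h(\cdot|s))-V_h^*(s)+\mathbb E^\pi\big[(V^\pi_{h+1}-V^*_{h+1})(s_{h+1})\mid s_h=s\big]. \tag{3}
$$
Summing (3) and using (1), we obtain
$$
J(\pi_1,\pi_2^*)=J^*-\eta^{-1}\mathrm{KL}(\mathbb P^{\pi_1,\pi_2^*}\|\mathbb P^{\pi^*}),\qquad
J(\pi_1^*,\pi_2)=J^*+\eta^{-1}\mathrm{KL}(\mathbb P^{\pi_1^*,\pi_2}\|\mathbb P^{\pi^*}). \tag{4}
$$
These identities hold for any bounded rewards.

### 3.4 Offline Learning with Function Approximation

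The learner observes $n$ i.i.d. trajectories. Rewards carry independent, zero-mean, $1$-sub-Gaussian noise. Let $\mu_h$ be the law of $(s_h,a_h)$ in the data, and let $\|\cdot\|_{\mu_h}$ be the $L^2(\mu_h)$ norm. The learner has classes $\mathcal Q_h$ with $|\mathcal Q_h|\le N$, and $\mathcal Q_{H+1}=\{0\}$. Equivalently, they are the restrictions to each step of one class of size at most $N$.

**Assumption 3.1 (Completeness).** $\mathcal T_hV_g\in\mathcal Q_h$ for all $h\in[H]$ and $g\in\mathcal Q_{h+1}$.

The functions $V_g$ are the value functions that ROSE can induce. The $D^2$-divergence is
$$
D_h^2(s,a)=\max_{f,f'\in\mathcal Q_h}\frac{(f(s,a)-f'(s,a))^2}{\|f-f'\|_{\mu_h}^2},
$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. The change-of-measure step of Chen et al. (2026) also needs this convention.

**Assumption 3.2 (Unilateral Concentrability).** For some $C_{\rm uni}\ge1$, we have $\mathbb E^{\pi}[D_h^2(s_h,a_h)]\le C_{\rm uni}$ for all $h$ and all $\pi\in(\Pi_1\times\{\pi_2^*\})\cup(\{\pi_1^*\}\times\Pi_2)$.

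We take the members of $\mathcal Q_h$ to have range $[0,H-h+1]$. Discarding all other members preserves both assumptions.

## 4 Method: Pessimism via Envelopes

### 4.1 Algorithm Description

Set $\iota=\log(HN^2/\delta)$, $\beta=4H^2\iota$, and
$$
\mathcal L_h(f,g)=\sum_{i=1}^n\big(f(s_{i,h},a_{i,h})-r_{i,h}-V_g(s_{i,h+1})\big)^2 .
$$

> **Algorithm 1: Pessimistic Envelope Regularized Equilibrium (PERE)**
>
> Set $\mathcal C_{H+1}=\{0\}$. For $h=H,\dots,1$:
>
> 1. **Confidence set.** Let $\mathcal C_h$ consist of all $f\in\mathcal Q_h$ such that $\mathcal L_h(f,g)\le\min_{f'\in\mathcal Q_h}\mathcal L_h(f',g)+\beta$ for some $g\in\mathcal C_{h+1}$.
> 2. **Envelopes.** Pointwise, let $\overline Q_h=\max_{f\in\mathcal C_h}f$ and $\underline Q_h=\min_{f\in\mathcal C_h}f$.
> 3. **Equilibrium computation.** Let $\hat\pi_{h,1}(\cdot|s)=p_{\underline Q_h(s,\cdot)}$ and $\hat\pi_{h,2}(\cdot|s)=q_{\overline Q_h(s,\cdot)}$.
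>
> **Output:** $\hat\pi$.

PERE evaluates at most $HN^2$ losses. It does not need to know $\mu_h$, $D_h$ or $C_{\rm uni}$.

In this notation, ROSE picks $\hat Q_h\in\arg\min_{f\in\mathcal Q_h}\mathcal L_h(f,\hat Q_{h+1})$, starting from $\hat Q_{H+1}=0$, and plays the saddle point of $\hat Q_h(s,\cdot)$.

### 4.2 Why Envelopes

Consider a state that is reached mainly when Player 1 deviates. There, the data need only cover what $\pi_2^*$ does. A least-squares fit may make another action of Player 2 look attractive, and Player 1 can then steer the game to that state. The upper envelope prevents this, because it never understates the cost of an action.

The envelopes are never used as regression targets. PERE therefore needs completeness only for the functions $V_g$, whereas value iteration with bonuses would need it for a larger family.

## 5 Theoretical Analysis

### 5.1 Statistical Efficiency

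Let $\kappa=1+\min\{\eta^{-1}\log(1/\alpha),\,H,\,\eta H^2\}$.

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2 hold. For every $\eta>0$ and every reference policy, with probability at least $1-\delta$, the output of PERE satisfies*
$$
\mathrm{Gap}(\hat\pi)\le256\,\big(\eta H^5+4\kappa\,\eta^2H^6\big)\,\frac{C_{\rm uni}\log(HN^2/\delta)}{n}.
$$

Since $\kappa\le1+\eta H^2$, we always have $\kappa\eta^2H^6\le\frac2H(\eta H^5+\eta^3H^9)$.

*Proof Sketch.* Put $\varepsilon^2=8\beta/n$. The proof has four steps. The first is a standard regression bound.

**Lemma 5.2 (Confidence Sets).** *With probability at least $1-\delta$, the following hold for all $h$. First, $Q_h^*\in\mathcal C_h$. Second, if $f\in\mathcal Q_h$ and $g\in\mathcal Q_{h+1}$ satisfy $\mathcal L_h(f,g)\le\min_{f'}\mathcal L_h(f',g)+\beta$, then $|f-\mathcal T_hV_g|\le\varepsilon D_h$ pointwise.*

The second step bounds the envelope error against $\pi_2^*$, measured by
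$$
\omega_h(s)=\max_{a_1}\ \mathbb E_{a_2\sim\pi^*_{h,2}(\cdot|s)}\big[(\overline Q_h-Q_h^*)^2(s,a_1,a_2)\big].
$$

**Lemma 5.3 (Envelope Error).** *On the event of Lemma 5.2, every $\pi_1\in\Pi_1$ satisfies*
$$
\mathcal E(\pi_1):=\sum_{h=1}^H\mathbb E^{\pi_1,\pi_2^*}[\omega_h(s_h)]\le H^3C_{\rm uni}\,\varepsilon^2 .
$$

The third step shows that a nonnegative error costs only its square in a stage game.

**Lemma 5.4 (One-Sided Stability).** *Let $G'=G+U$ with $U\ge0$, and let $\omega=\max_{a_1}\mathbb E_{a_2\sim q_G}[U(a_1,a_2)^2]$. Then*
$$
\max_p\phi_G(p,q_{G'})-\mathrm{val}(G)\le\eta\omega,\qquad \mathrm{KL}(q_G\|q_{G'})\le4\eta^2\omega .
$$

The stage losses are incurred under $(\pi_1,\hat\pi_2)$, which the data need not cover. Multiplying per-step likelihood ratios would cost a factor $e^{\mathcal O(\eta H^2)}$. In the fourth step we instead stop the trajectory when the likelihood ratio first exceeds $4$, and show that this rarely happens.

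**Lemma 5.5 (Stopped Change of Measure).** *On the event of Lemma 5.2, every $\pi_1\in\Pi_1$ satisfies*
$$
J(\pi_1,\hat\pi_2)-J^*\le(4\eta+16\kappa\eta^2H)\,\mathcal E(\pi_1).
$$

Appendix A proves the four lemmas and the theorem.

### 5.2 Learning without Pessimism

**Theorem 5.6.** *Let $\hat\pi$ be the output of ROSE.*

*(a) Under Assumptions 3.1 and 3.2, for every $\eta>0$ and every reference policy, with probability at least $1-\delta$,*
$$
\mathrm{Gap}(\hat\pi)\le64\,e^{2\eta H^2}\,\frac{\eta H^4C_{\rm uni}\log(HN^2/\delta)}{n}.
$$

*(b) Suppose $\eta(H-1)\ge8$. There is an instance satisfying both assumptions, with uniform references on two actions, $N=2$ and $C_{\rm uni}\le3$, such that for every $n\le e^{\eta(H-1)/4}/H^2$,*
$$
\Pr\big[\mathrm{Gap}(\hat\pi)\ge(H-1)/4\big]\ge0.3 .
$$

For $\eta\le H^{-2}$, part (a) improves the bound of Chen et al. (2026) by a factor $H$ and removes $\alpha$. Part (b) applies already at $H=2$, so the polynomial dependence on $\eta$ that Zhang et al. (2026) prove for one step does not extend to two. The proof is in Appendix B.

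### 5.3 Minimax Lower Bounds

**Theorem 5.7.** *There is a universal constant $c>0$ with the following property. Fix $\eta>0$, $H\ge15$, $C\ge1$, $N\ge H^H$, $n\ge1$, and any learner. Put $\ell=5\log((1+\eta)H)$. Each bound below holds with probability at least $1/16$ on some instance that has two actions per player and $\alpha=1/2$, and that satisfies Assumptions 3.1 and 3.2 with $C_{\rm uni}\le C$.*

*(a) For every $\eta$,*
$$
\mathrm{Gap}(\hat\pi)\ge c\min\Big\{\eta H^2,\ \frac1\eta,\ \frac{\eta H^4C\log N}{n}\Big\}.
$$

*(b) If $\eta H\ge128\,\ell$,*
$$
\mathrm{Gap}(\hat\pi)\ge c\min\Big\{H,\ \frac{\min\{\eta^2,\eta^3\}\,H^6\,C\log N}{\ell^2\,n}\Big\}.
$$

*Proof Sketch.* Each step can hide a Bellman error of order $H\sqrt{C\log N/n}$. We make $\Theta(H)$ such errors share a sign, so that Player 2 cannot rank two actions whose values differ by $\epsilon\asymp H^2\sqrt{C\log N/n}$. One such decision costs $\eta\epsilon^2$, which gives (a).

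For $\eta\ge1$, Player 1 can afford to force $K\asymp H$ such decisions in a row. Once $K\eta^2\epsilon^2\gtrsim\ell^2$, the learner's sequence of choices is very unlikely under $\pi_2^*$. The game can send such sequences to a poorly covered state, where the learner loses $\Omega(H)$, without violating Assumption 3.2. For larger $n$, we place this subgame behind a rare transition. The resulting loss is of order $H\cdot K\eta^2\epsilon^2/\ell^2$, which gives (b). The full proof is in Appendix C.

### 5.4 Minimax Sample Complexity

Let $\mathfrak M_n$ be the smallest gap that a learner can guarantee with probability $0.95$ over all instances with parameters $(\eta,H,N)$, $C_{\rm uni}\le C$, and $\alpha\ge\alpha_0$. Here $\alpha_0\in(0,1/2]$ is a fixed constant.

**Corollary 5.8.** *Let $H\ge15$ and $N\ge H^H$. If $\eta\ge1$, then*
$$
\min\Big\{H,\frac{\eta^2H^6C\log N}{n\log^2(\eta H)}\Big\}\ \lesssim\ \mathfrak M_n\ \lesssim\ \min\Big\{H,\frac{\eta^2H^6C\log N}{n}\Big\}.
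$$
*If $\eta\le H^{-2}$ and $n\ge H^2C\log N$, then $\mathfrak M_n\asymp\eta H^4C\log N/n$.*

*Proof.* The upper bounds follow from Theorems 5.1 and 5.6(a), and from $\mathrm{Gap}(\pi^{\rm ref})\le H$. The lower bounds follow from Theorem 5.7. If $\eta\ge1$ but $\eta H<128\ell$, then $\eta$ and $H$ are bounded by universal constants, and part (a) gives the claimed order. ∎

## 6 Discussion

**Implications for Pessimism-Free Learning.** Regularization protects the learner when it is strong enough to keep whole trajectories close to the reference. When $\eta H$ is large, the opponent can profitably steer play to states that the equilibrium almost never visits. Theorem 5.6(b) shows that regularization alone does not protect the learner there.

**Scope of the Results.** Theorem 5.1 holds at every temperature, but our upper and lower bounds do not match for $H^{-2}\ll\eta\ll1$. We also do not claim that the dependence on $\alpha$ is optimal. Theorem 5.7 needs $\log N\ge H\log H$, and it uses the extrapolation that $D^2$-coverage permits. It does not exclude better rates under density-ratio coverage or stronger completeness. Finally, PERE enumerates the class, so our guarantee is statistical rather than computational.

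## 7 Conclusion

Completeness and unilateral concentrability suffice for a $1/n$ duality gap at every regularization strength. The minimax prefactor is $\eta^2H^6$ for $\eta\ge1$, up to logarithmic factors, and $\eta H^4$ for $\eta\le H^{-2}$. PERE attains the first and ROSE attains the second. The intermediate range and an oracle-efficient version of PERE remain open.

## Appendix A. Proof of Statistical Efficiency (Theorem 5.1)

### A.1 Proof of Lemma 5.2

Fix $h$, $f\in\mathcal Q_h$ and $g\in\mathcal Q_{h+1}$. Let $f_g=\mathcal T_hV_g\in\mathcal Q_h$ and $u=f-f_g$. Write $u_i=u(s_{i,h},a_{i,h})$ and $w_i=r_{i,h}+V_g(s_{i,h+1})-f_g(s_{i,h},a_{i,h})$. Then
$$
\mathcal L_h(f,g)-\mathcal L_h(f_g,g)=\sum_i(u_i^2-2u_iw_i).
$$
Given $(s_{i,h},a_{i,h})$, the variable $w_i$ is centered and sub-Gaussian with variance proxy $1+(H-1)^2/4\le H^2$. Take $t=1/(4H^2)$. Since $|u_i|\le H$,
$$
\mathbb E\,e^{-t(u_i^2-2u_iw_i)}\le\mathbb E\,e^{-tu_i^2/2}\le1-\tfrac t4\|u\|_{\mu_h}^2\le e^{-t\|u\|^2_{\mu_h}/4}.
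$$
Apply Markov's inequality and a union bound over at most $HN^2$ triples $(h,f,g)$. With probability at least $1-\delta$, all of them satisfy
$$
\mathcal L_h(f,g)-\mathcal L_h(f_g,g)\ge\tfrac n4\|f-f_g\|_{\mu_h}^2-\beta. \tag{5}
$$

By (5), $f_g$ is within $\beta$ of the minimum loss. So $g\in\mathcal C_{h+1}$ implies $f_g\in\mathcal C_h$, and $Q_h^*\in\mathcal C_h$ follows by backward induction.

If $f$ is within $\beta$ of the minimum, the left side of (5) is at most $\beta$. Hence $\|f-f_g\|_{\mu_h}^2\le8\beta/n=\varepsilon^2$. The definition of $D_h$ gives $|f-f_g|\le\varepsilon D_h$. ∎

### A.2 Proof of Lemma 5.3

Let $U_h=\overline Q_h-Q_h^*$, which is nonnegative because $Q_h^*\in\mathcal C_h$. Set $\overline Q_{H+1}=0$ and $\omega_{H+1}=0$.

Each $f\in\mathcal C_h$ has some $g\in\mathcal C_{h+1}$ with $f\le\mathcal T_hV_g+\varepsilon D_h$. Monotonicity of $\mathrm{val}$, inequality (2) and Jensen's inequality give
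$$
V_g\le V_{\overline Q_{h+1}}\le V^*_{h+1}+\sqrt{\omega_{h+1}}.
$$
Maximizing over $f$, we obtain
$$
0\le U_h\le\varepsilon D_h+P_h\sqrt{\omega_{h+1}}. \tag{6}
$$

Define $W_{H+1}=0$ and
$$
W_h(s)=\max_{a_1}\mathbb E_{a_2\sim\pi^*_{h,2}(\cdot|s)}\big[D_h^2(s,a)+P_hW_{h+1}(s,a)\big].
$$
We claim that $\omega_h\le(H-h+1)\varepsilon^2W_h$. Suppose this holds at $h+1$. By (6), Jensen's inequality and Cauchy–Schwarz,
$$
U_h^2\le\varepsilon^2\Big(D_h+\sqrt{(H-h)P_hW_{h+1}}\Big)^2\le(H-h+1)\,\varepsilon^2\,(D_h^2+P_hW_{h+1}).
$$
Averaging over $a_2$ and maximizing over $a_1$ proves the claim at $h$.

Let $\pi_1'$ follow $\pi_1$ before step $h$, and take the maximizing actions in the definition of $W$ from step $h$ on. By Assumption 3.2,
$$
\mathbb E^{\pi_1,\pi_2^*}[W_h(s_h)]=\sum_{t=h}^H\mathbb E^{\pi_1',\pi_2^*}[D_t^2(s_t,a_t)]\le HC_{\rm uni}.
$$
Each of the $H$ terms of $\mathcal E(\pi_1)$ is therefore at most $H^2C_{\rm uni}\varepsilon^2$. ∎

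### A.3 Proof of Lemma 5.4

Write $q=q_G$ and $(p',q')=(p_{G'},q_{G'})$, and fix any $p$. Applying (1) to $G'$ gives
$$
\phi_G(p,q')=\mathrm{val}(G')-\eta^{-1}\mathrm{KL}(p\|p')-p^\top Uq',
$$
$$
\mathrm{val}(G)\ge\phi_G(p',q)=\mathrm{val}(G')+\eta^{-1}\mathrm{KL}(q\|q')-p'^\top Uq.
$$
Let $A=p'\otimes q$, $B=p\otimes q'$ and $\Gamma=\mathrm{KL}(p\|p')+\mathrm{KL}(q\|q')$. Subtracting the two displays,
$$
\phi_G(p,q')-\mathrm{val}(G)\le\sum_a(A(a)-B(a))\,U(a)-\Gamma/\eta .
$$
Entrywise, $A-B\le2\sqrt A(\sqrt A-\sqrt B)$. Because $U\ge0$, we may multiply this by $U$ and apply Cauchy–Schwarz. The sum is then at most $2\sqrt{\mathbb E_A[U^2]}\,\mathrm{Hel}(A,B)$.

We have $\mathbb E_A[U^2]\le\omega$, and subadditivity gives $\mathrm{Hel}^2(A,B)\le\Gamma$. Hence
$$
\phi_G(p,q')-\mathrm{val}(G)\le2\sqrt{\omega\Gamma}-\Gamma/\eta\le\eta\omega ,
$$
which is the first claim. For $p=p_G$ the left side is nonnegative by (1). This forces $\Gamma\le4\eta^2\omega$, which gives the second claim. ∎

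### A.4 Proof of Lemma 5.5

Write $\hat{\mathbb P}=\mathbb P^{\pi_1,\hat\pi_2}$ and $\mathbb P'=\mathbb P^{\pi_1,\pi_2^*}$, with expectations $\hat{\mathbb E}$ and $\mathbb E'$. Let $X_h=V_h^{\pi_1,\hat\pi_2}-V_h^*$.

**Step 1: A uniform bound.** Each $\hat\pi_{h,2}(\cdot|s)$ has the form $q_\eta$, where $q_t\propto q^{\rm ref}e^{-tg}$ and $g$ has range $[0,H]$. Its divergence from $q^{\rm ref}$ is at most $\log(1/\alpha)$. It is also at most $\eta H$, since $q_\eta\le e^{\eta H}q^{\rm ref}$. Finally, it equals $\int_0^\eta t\,\mathrm{Var}_{q_t}(g)\,dt\le\eta^2H^2$.

So each step contributes at most $\kappa$ to $V_h^{\pi_1,\hat\pi_2}$. Since $V_h^*\ge0$, we get $X_h\le H\kappa$.

**Step 2: Stopping.** By (3) and Lemma 5.4,
$$
X_h(s)\le\eta\,\omega_h(s)+\hat{\mathbb E}[X_{h+1}(s_{h+1})\mid s_h=s]. \tag{7}
$$
The likelihood ratio of $\hat{\mathbb P}$ to $\mathbb P'$ on histories ending at $s_h$ is
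$$
\Lambda_h=\prod_{t<h}\frac{\hat\pi_{t,2}(a_{t,2}|s_t)}{\pi^*_{t,2}(a_{t,2}|s_t)}.
$$
Let $T$ be the first $h\in[H]$ with $\Lambda_h>4$, and let $T=H+1$ if there is none. The event $\{h<T\}$ is determined by the history up to $s_h$, and $\Lambda_h\le4$ on it. Multiply (7) by its indicator, take expectations and sum over $h$. Since $X_{H+1}=0$,
$$
J(\pi_1,\hat\pi_2)-J^*\le\eta\sum_h\mathbb E'\big[\Lambda_h\mathbf 1\{h<T\}\,\omega_h(s_h)\big]+\hat{\mathbb E}[X_T(s_T)]
\le4\eta\,\mathcal E(\pi_1)+H\kappa\,\hat{\mathbb P}(T\le H).
$$

**Step 3: Stopping is rare.** For $h\le H$ we have $\hat{\mathbb P}(T=h)=\mathbb E'[\Lambda_h\mathbf 1\{T=h\}]\ge4\,\mathbb P'(T=h)$. Thus $\mathbb P'(T\le H)\le\frac14\hat{\mathbb P}(T\le H)$. By the chain rule for KL and Lemma 5.4,
$$
\tfrac14\hat{\mathbb P}(T\le H)\le\mathrm{Hel}^2(\mathbb P',\hat{\mathbb P})\le\sum_h\mathbb E'\,\mathrm{KL}\big(\pi^*_{h,2}(\cdot|s_h)\,\|\,\hat\pi_{h,2}(\cdot|s_h)\big)\le4\eta^2\mathcal E(\pi_1).
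$$
Substituting this into Step 2 proves the lemma. ∎

### A.5 Proof of Theorem 5.1

Lemmas 5.3 and 5.5 give
$$
\max_{\pi_1}J(\pi_1,\hat\pi_2)-J^*\le(4\eta+16\kappa\eta^2H)\,H^3C_{\rm uni}\,\varepsilon^2.
$$
Now exchange the players, replace $r_h$ by $1-r_h$, and replace each $f\in\mathcal Q_h$ by $H-h+1-f$. This preserves the losses, the assumptions and the event of Lemma 5.2, and it turns the lower envelope into the upper one. So $J^*-\min_{\pi_2}J(\hat\pi_1,\pi_2)$ obeys the same bound. Add the two bounds and substitute $\varepsilon^2=32H^2\iota/n$. ∎

## Appendix B. Proofs for Learning without Pessimism (Theorem 5.6)

### B.1 Proof of Part (a)

Let $e_h=\hat Q_h-\mathcal T_hV_{\hat Q_{h+1}}$ and $S=\sum_he_h(s_h,a_h)$. On the event of Lemma 5.2, $|e_h|\le\varepsilon D_h$.

Both $\hat\pi_{h,2}$ and $\pi^*_{h,2}$ are within a factor $e^{\eta H}$ of the reference. Hence $\mathbb P^{\pi_1,\hat\pi_2}\le e^{2\eta H^2}\mathbb P^{\pi_1,\pi_2^*}$. By Cauchy–Schwarz and Assumption 3.2,
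$$
M:=\sup_{\pi_1}\mathbb E^{\pi_1,\hat\pi_2}[S^2]\le e^{2\eta H^2}H^2C_{\rm uni}\,\varepsilon^2 .
$$

The pair $\hat\pi$ is the exact equilibrium of the game with rewards $r_h+e_h$ and the true transitions. The objective of that game is $J(\pi)+\mathbb E^\pi S$. Applying (4) to it, with $\pi=(\pi_1,\hat\pi_2)$, gives
$$
J(\pi)-J(\hat\pi)=\mathbb E^{\hat\pi}S-\mathbb E^{\pi}S-\eta^{-1}\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\hat\pi}).
$$
Let $d=\mathrm{Hel}(\mathbb P^\pi,\mathbb P^{\hat\pi})$. By Cauchy–Schwarz,
$$
\mathbb E^{\hat\pi}S-\mathbb E^\pi S\le d\,\big(2\,\mathbb E^{\hat\pi}S^2+2\,\mathbb E^\pi S^2\big)^{1/2}\le2d\sqrt M.
$$
Therefore $J(\pi)-J(\hat\pi)\le2d\sqrt M-d^2/\eta\le\eta M$. The same argument applies to deviations of Player 2, and adding the two bounds proves the claim. ∎

### B.2 Proof of Part (b)

**The instance.** Let $B=H-1$ and $\nu=Be^{-\eta B/8}$. References are uniform and the reward noise is standard Gaussian. Actions not mentioned below have no effect.

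At step 1 the reward is $0$, and Player 1 chooses *out* or *in*. After *out*, every remaining step pays $1/2$. After *in*, the game moves to a state $z$, where Player 2 chooses *good* or *bad*. Each of the steps $2,\dots,H$ then pays $1/4$ or $1$, respectively. The behavior policy plays *in* and *good*.

Let $f$ agree with $Q_2^*$ away from $z$, with $f(z,\textit{good})=B/4+\nu$ and $f(z,\textit{bad})=0$. Take $\mathcal Q_1=\{Q_1^*,\mathcal T_1V_f\}$, $\mathcal Q_2=\{Q_2^*,f\}$, and $\mathcal Q_h=\{Q_h^*\}$ for $h\ge3$. Assumption 3.1 holds by construction.

**Coverage.** We have $D_h^2\le1$ everywhere, except that $D_2^2(z,\textit{bad})=B^2/\nu^2=e^{\eta B/4}$. Since $V_2^*(z)\le B/4+\eta^{-1}\log2\le B/2$,
$$
J^*\le B/2,\qquad\pi_1^*(\textit{in})\le2e^{-\eta B/4},\qquad\pi_2^*(\textit{bad})\le e^{-3\eta B/4}.
$$
So every unilateral deviation reaches $(z,\textit{bad})$ with probability at most $2e^{-\eta B/4}$, and $C_{\rm uni}\le3$.

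**Failure.** ROSE selects $f$ whenever the average noise at step 2 exceeds $\nu/2$. Since $n\le\nu^{-2}$, this has probability at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function. In that case $\hat\pi_2(\textit{bad})\ge1/(1+e^{-2})>0.88$. Playing *in* then earns Player 1 at least
$$
B/4+0.66B-\eta^{-1}\log2\ge0.82B.
$$
Hence $\mathrm{Gap}(\hat\pi)\ge0.82B-J^*\ge B/4$. ∎

## Appendix C. Proof of the Lower Bounds (Theorem 5.7)

### C.1 The Hard Instances

Let $L=\lfloor H/3\rfloor$, so that $L\ge\max\{5,H/4\}$. Define the time windows $I=\{L+1,\dots,2L\}$ and $I'=\{2L+1,\dots,3L\}$.

The construction has four parameters, chosen in C.4 and C.5: an integer $K$ with $1\le K\le(L-3)/2$, numbers $\Delta,\zeta\in(0,1]$, and a margin $m\ge0$. Put
$$
N_0=\lfloor\sqrt N\rfloor,\qquad\tau^2=\min\Big\{\frac{\log N_0}{2n},\frac1{KL^2}\Big\},\qquad\gamma=\log\frac{1+e^{\eta L\Delta}}2 .
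$$
Then $\gamma\le\eta L\Delta\le2\gamma$. Define
$$
u_{K+1}=-\frac1\eta\log\frac{1+e^{-\eta L}}2,\qquad u_k=u_{k+1}-\frac1\eta\log\frac{1+e^{-\gamma}}2\quad(k\in[K]).
$$
Since $0\le-\log\frac{1+e^{-x}}2\le\min\{x/2,\log2\}$ for $x\ge0$,
$$
0\le u_k\le u_1\le(K+1)\min\{L/2,\ \eta^{-1}\log2\}. \tag{8}
$$
Both parameter choices will satisfy $u_1+m/\eta\le L$, which keeps all rewards in $[0,1]$.

An instance is indexed by $\theta=(\theta_0,\dots,\theta_K)\in\{0,1\}^{K+1}$ and $j=(j_1,\dots,j_{2L})\in[N_0]^{2L}$. The learner may know everything except $(\theta,j)$. Each player has actions $\{0,1\}$, and rewards are noiseless. Unless stated otherwise, rewards are zero and references are point masses on action $0$. There are three kinds of states.

**Sinks.** These are absorbing under all actions. The sink $\langle u\rangle$ pays $u/L$ at each step in $I'$. The sink $\langle u,k,b\rangle$ pays the same, and also pays $\Delta\mathbf 1\{b\ne\theta_k\}$ at each step in $I$.

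**Data states.** These are triples $(k,x,y)$ with $k\in[K]$, $y\in\{0,1\}$, and $x$ a vector of signs indexed by $\{0,1\}^{K+1}\times[N_0]$. The initial state is a uniformly random data state. Call the joint action $(1,1)$ a *probe*. The behavior policy always probes.

- A probe keeps $k$ and draws a new uniform $x$. Independently, for $h\le2L$, it sets the new $y$ to $1$ with probability $(1+\tau x_{\theta,j_h})/2$, where $x$ is the current vector. For $h>2L$ it sets $y$ to $0$.
- At step 1, any other joint action leads to the *gate* with probability $\zeta$, and to $\langle0\rangle$ otherwise.
- At steps $h\ge2$, any other joint action keeps the state and pays $\theta_k\mathbf 1\{h\in I\}+y\mathbf 1\{h\in I'\}$.

**Decision states.** Each of these occurs at one step only and records the bits chosen so far. One player moves, with a uniform reference, and the other player's action is ignored.

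- At the gate (step 2), Player 1 either continues or leaves to $\langle u_1+m/\eta\rangle$.
- In round $k\in[K]$, Player 2 picks a bit $b_k$ at step $2k+1$. At step $2k+2$, Player 1 either continues or leaves to $\langle u_{k+1},k,b_k\rangle$.
- Continuing in round $K$ leads to the *trap* if $b_k\ne\theta_k$ for at least $K/2$ indices $k\in[K]$. Otherwise it leads to $\langle u_{K+1}\rangle$.
- At the trap (step $2K+3\le L$), Player 2 picks a bit $b_0$, and the game moves to $\langle L\mathbf 1\{b_0\ne\theta_0\}\rangle$.

For part (a), we replace the trap by the sink $\langle u_{K+1}\rangle$.

**The equilibrium.** The trap has value $u_{K+1}$ for either value of $\theta_0$. By backward induction, Player 1's state in round $k$ has value $u_{k+1}+\eta^{-1}\gamma\mathbf 1\{b_k\ne\theta_k\}$, and Player 2's state in round $k$ has value $u_k$. Consequently, whatever the earlier bits are,
$$
\pi_2^*(b_k\ne\theta_k)=\frac1{1+e^\gamma},\qquad\pi_1^*(\text{continue}\mid\text{gate})=\frac1{1+e^m},\qquad J^*\le\zeta\,(u_1+m/\eta). \tag{9}
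$$

### C.2 Completeness and Coverage

A *hybrid* game uses a separate parameter $\theta^h$ in the rewards and transitions of each step $h$, together with any $j$. Let $\mathcal Q_h$ be the set of equilibrium $Q_h$-functions of all hybrids. This class does not depend on the true instance. Assumption 3.1 holds, because replacing step $h$ of a hybrid by step $h$ of the true game gives another hybrid.

**Lemma C.1.** *We have $|\mathcal Q_h|\le N$. Suppose every unilateral deviation, started at the gate, reaches the trap with probability at most $p_{\rm trap}$. Then every unilateral deviation $\pi$ satisfies*
$$
\mathbb E^\pi[D_h^2(s_h,a_h)]\le\frac{\zeta}{\tau^2}\Big(\frac{4\Delta^2}{L^2}+2p_{\rm trap}\Big)\qquad\text{for all }h.
$$

*Proof.* For $h>2L$ the class is a singleton and $D_h=0$. Fix $h\le2L$. For a hybrid, let
$$
v=\sum_{t\in I,\ t>h}(\theta^t_1,\dots,\theta^t_K)\in\{0,\dots,L\}^K .
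$$

**Step 1: Size of the class.** We check that the hybrid's equilibrium value at step $h+1$ depends only on $v$.

- At a data state the references never probe, so the value is $v_k+Ly$.
- At a sink the value is a function of $v$ that is $\Delta$-Lipschitz in $\|\cdot\|_\infty$.
- The trap and the sink $\langle u_{K+1}\rangle$ have the same value in every hybrid, so the rule that chooses between them affects no value. By (2), the values of decision states are also $\Delta$-Lipschitz functions of $v$.

Each $f\in\mathcal Q_h$ is therefore determined by a label $(\vartheta,i,v)=(\theta^h,j_h,v)$. Since $K\le H/6$ and $N\ge H^H$,
$$
|\mathcal Q_h|\le2^{K+1}(L+1)^KN_0\le(2H)^{H/6}\sqrt N\le N.
$$

**Step 2: Separation under the data.** Take $f,f'$ with labels $(\vartheta,i,v)$ and $(\vartheta',i',v')$. Let $\sigma=\mathbf 1\{(\vartheta,i)\ne(\vartheta',i')\}$ and $d^2=\|v-v'\|_2^2+\sigma$. At a probe,
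$$
f=v_k+\tfrac L2(1+\tau x_{\vartheta,i}).
$$
Under $\mu_h$, the variables $k$ and $x$ are independent and uniform. Using $L^2\tau^2\le1/K$,
$$
\|f-f'\|_{\mu_h}^2=\frac{\|v-v'\|_2^2}K+\frac{L^2\tau^2}2\,\sigma\ge\frac{L^2\tau^2d^2}2 .
$$

**Step 3: Pointwise differences.** At sinks and at decision states other than the trap,
$$
|f-f'|\le\Delta(\|v-v'\|_\infty+\sigma)\le\sqrt2\,\Delta d,
$$
so $D_h^2\le4\Delta^2/(L\tau)^2$. At the trap, $|f-f'|\le L\sigma\le Ld$, so $D_h^2\le2/\tau^2$. At $\langle0\rangle$, $D_h=0$. For non-probe actions at step 1, $|f-f'|\le\zeta\Delta d$, so $D_1^2\le2\zeta^2\Delta^2/(L\tau)^2$.

An equilibrium player takes action $0$ at step 1, so no unilateral deviation probes. This holds even for deviations outside the support of the reference. The game therefore moves to the gate with probability $\zeta$ and to $\langle0\rangle$ otherwise, and the bound follows. ∎

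### C.3 Indistinguishability

Let $\mathbb Q_\theta$ be the law of the dataset when $j$ is uniformly random. Let $\mathbb Q_0$ be its law when $\tau$ is replaced by $0$, which does not depend on $(\theta,j)$.

**Lemma C.2.** *$\mathrm{TV}(\mathbb Q_\theta,\mathbb Q_0)\le1/16$ for every $\theta$.*

*Proof.* We use the second-moment method for mixtures (Ingster and Suslina, 2003). The data contain only probes, all with reward zero. Write $x^{i,h}$ and $y^{i,h}$ for the components of the state of trajectory $i$ at step $h$. Then
$$
\frac{d\mathbb Q_\theta}{d\mathbb Q_0}=\prod_{h=1}^{2L}\ \frac1{N_0}\sum_{l=1}^{N_0}\ \prod_{i=1}^n\Big(1+\tau\,x^{i,h}_{\theta,l}\,(2y^{i,h+1}-1)\Big).
$$
Under $\mathbb Q_0$, all the signs in this expression are independent and uniform. Its second moment is therefore
$$
\Big(1+\frac{(1+\tau^2)^n-1}{N_0}\Big)^{2L}\le\exp\big(2L/\sqrt{N_0}\big),
$$
where we used $(1+\tau^2)^n\le\sqrt{N_0}$. Since $\sqrt{N_0}\ge H^{3.5}\ge256L$, we get $\chi^2(\mathbb Q_\theta\|\mathbb Q_0)\le e^{1/128}-1\le1/64$. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

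From now on, $(\theta,j)$ is uniformly random. An event of probability at least $1/16$ under this prior has at least that probability on some fixed instance. If the data are drawn from $\mathbb Q_0$, then $\hat\pi$ is independent of $\theta$. We also use that $\mathrm{Gap}(\hat\pi)\ge J(\pi_1,\hat\pi_2)-J^*$ for every $\pi_1$.

### C.4 Proof of Part (a)

Use the version without the trap, with
$$
K=1,\qquad m=0,\qquad\zeta=1,\qquad\Delta=\min\Big\{1,\ \frac1{\eta L},\ \frac{\sqrt C\,L\tau}2\Big\}.
$$
Then $u_1\le L$ by (8). Lemma C.1 with $p_{\rm trap}=0$ gives $C_{\rm uni}\le C$.

Since $\gamma\le\eta L\Delta\le1$, equation (9) gives $\pi_2^*(b_1=\theta_1)\ge\frac12+\frac\gamma5$. The event $\{\hat\pi_2(b_1=\theta_1)\le\frac12\}$ has probability at least $1/2$ when the data come from $\mathbb Q_0$. By Lemma C.2, its true probability is at least $7/16$.

The policy $\pi_1^*$ continues at the gate with probability $1/2$. On the event above, (4) and Pinsker's inequality give
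$$
\mathrm{Gap}(\hat\pi)\ge J(\pi_1^*,\hat\pi_2)-J^*\ge\frac1{2\eta}\cdot2\Big(\frac\gamma5\Big)^2\ge\frac{\eta L^2\Delta^2}{100}.
$$
Substituting $\Delta$ and $\tau$, and using $L\ge H/4$, $C\ge1$ and $\log N_0\ge\frac14\log N$, proves (a). ∎

### C.5 Proof of Part (b)

**Step 1: Parameters.** The hypothesis gives $\eta L\ge32\ell\ge96$. Choose
$$
K=\Big\lfloor\min\Big\{\frac{L-3}2,\frac{\eta L}{96}\Big\}\Big\rfloor,\qquad m=\ell .
$$
Then $K\ge1$, $K\gtrsim\min\{1,\eta\}H$, and
$$
\frac{2(K+1)\log2+\ell}\eta\le\frac{3K+\ell}\eta\le\frac L{16}. \tag{10}
$$
In particular, $u_1+m/\eta\le L$ by (8).

Choose $\Delta$ so that $\gamma=5\ell/\sqrt K$. From $\gamma\le\eta L\Delta\le2\gamma$ we obtain
$$
K\Delta^2\le\frac{100\,\ell^2}{\eta^2L^2}\le\frac16,\qquad\frac{\Delta^2}{L^2}\ge\frac1{\eta^2H^5}\ge e^{-\ell}. \tag{11}
$$
Finally, set $\zeta=\min\{1,\,CL^2\tau^2/(6\Delta^2)\}$. If $\tau^2=1/(KL^2)$, then $\zeta=1$ by (11). Otherwise $\tau^2=\log N_0/(2n)$. In both cases,
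$$
\zeta\ge\min\Big\{1,\ \frac{\eta^2KL^4\,C\log N_0}{1200\,\ell^2\,n}\Big\}. \tag{12}
$$

**Step 2: Coverage.** If Player 1 follows $\pi_1^*$, play passes the gate with probability at most $e^{-\ell}$, by (9).

If Player 2 follows $\pi_2^*$, each bit is wrong independently with probability $w=1/(1+e^\gamma)$, whatever Player 1 does. By the Chernoff bound, at least $K/2$ bits are wrong with probability at most
$$
\big(2\sqrt{w(1-w)}\big)^K=\cosh(\gamma/2)^{-K}.
$$
For $x\ge0$ we have $\log\cosh x\ge\frac25\min\{x,x^2\}$. This follows from $\cosh x\ge1+x^2/2$ when $x\le1$, and from convexity when $x\ge1$. Hence
$$
K\log\cosh(\gamma/2)\ge\min\{\ell\sqrt K,\ \tfrac52\ell^2\}\ge\ell.
$$
We may thus take $p_{\rm trap}=e^{-\ell}$, which is at most $\Delta^2/L^2$ by (11). The bound in Lemma C.1 is then at most $6\zeta\Delta^2/(L\tau)^2\le C$.

**Step 3: Exploiting the learner.** Let $\pi_1^\circ$ always continue. Let $\psi=\psi(\hat\pi_2,\theta)\in[0,1]$ be the probability that $(\pi_1^\circ,\hat\pi_2)$, started at the gate, reaches the trap and picks $b_0\ne\theta_0$.

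To compute $\psi$, draw $b_1,\dots,b_K$ in order from $\hat\pi_2$, and draw $b_0$ from $\hat\pi_2$ at the trap. Given $\hat\pi_2$, the law of these bits does not involve $\theta$. So when the data come from $\mathbb Q_0$, the indicators $\mathbf 1\{b_k\ne\theta_k\}$ for $k=0,\dots,K$ are independent fair bits, and $\mathbb E\psi\ge1/4$. By Lemma C.2, $\mathbb E\psi\ge3/16$ under the true law. It follows that $\Pr[\psi\ge1/8]\ge1/16$.

Player 1 pays $\eta^{-1}\log2$ at each of its $K+1$ moves. All rewards, and Player 2's KL terms, contribute nonnegatively to $J$. Therefore
$$
J(\pi_1^\circ,\hat\pi_2)\ge\zeta\Big(L\psi-\frac{(K+1)\log2}\eta\Big).
$$
Combining this with (8), (9) and (10) gives
$$
\mathrm{Gap}(\hat\pi)\ge J(\pi_1^\circ,\hat\pi_2)-J^*\ge\zeta L\Big(\psi-\frac1{16}\Big).
$$
With probability at least $1/16$, the gap is at least $\zeta L/16$. Substituting (12), together with $K\gtrsim\min\{1,\eta\}H$, $L\ge H/4$ and $\log N_0\ge\frac14\log N$, proves (b). ∎
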